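# UPPER BOUNDS ON THE GENERALIZED HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For prox-regular, subdifferentially continuous functions on $\mathbb R^n$, positive-definiteness of the generalized Hessian is known to characterize tilt-stable local minima. The opposite inequality is studied here for the same functions. An upper bound, holding uniformly near a point of the subgradient graph, is shown to be equivalent to the existence of an identifiable manifold of class $\mathcal C^{1,1}$. Neither constant rank nor strict complementarity is assumed. For fully amenable functions the bound is needed only at the point itself, although in general that is not enough. Negative-definiteness at a single stationary point is characterized by a stability property under tilts. The results come from a structure theorem for maximal monotone mappings.

**Key words.** Variational analysis, generalized Hessians, coderivatives, tilt stability, identifiable manifolds, partial smoothness, prox-regularity, amenable functions, monotone mappings.

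**AMS subject classifications.** 49J52, 49J53, 47H05; Secondary 90C31

## 1. Introduction.

For a smooth function $f$, upper and lower bounds on the Hessian are interchangeable. Every theorem about convexity and minima becomes one about concavity and maxima when $f$ is replaced by $-f$. In nonsmooth optimization this symmetry is lost. The functions of interest are built from constraints and pointwise maxima, and their negatives belong to a different class.

The theory of generalized Hessians has accordingly been developed for lower bounds. Poliquin and Rockafellar [1] say that $\bar x$ gives a *tilt-stable local minimum* of $f$ if, for some $\delta>0$, the minimizer of $f-\langle v,\cdot\rangle$ over $|x-\bar x|\le\delta$ is unique and lipschitzian in $v$ near $0$, and equals $\bar x$ at $v=0$. For prox-regular, subdifferentially continuous functions they prove this equivalent to positive-definiteness of the generalized Hessian. Other lower bounds have since been matched with variational convexity [4], [5].

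What does an *upper* bound say about $f$? It does not force smoothness. The function $x_1^2+|x_2|$ satisfies such a bound at the origin for the subgradient $0$, because directions that cross the kink are absent from the domain of its generalized Hessian. Yet the equally simple function $\max\{x,0\}$ does not satisfy one. We will show that the following property is what distinguishes them.

By a *$\mathcal C^{1,1}$ manifold through $\bar x$* we mean a set $\mathcal M$ that near $\bar x$ has the form $\{\bar x+s+\psi(s)\}$. Here $s$ ranges over a neighborhood of $0$ in a subspace $U$, and $\psi$ maps into $U^\perp$, vanishes at $0$, and has a lipschitzian derivative. The dimensions $0$ and $n$ are allowed. The subgradient mapping $\partial f$ is the limiting one, and our terminology follows [2].

DEFINITION 1.1. *A $\mathcal C^{1,1}$ manifold $\mathcal M$ through $\bar x$ is identifiable for $f:\mathbb R^n\to\overline{\mathbb R}$ at $\bar x$ for $\bar v\in\partial f(\bar x)$ if $f$ agrees on $\mathcal M$ near $\bar x$ with a $\mathcal C^{1,1}$ function $\varphi$, and every $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$ has $x\in\mathcal M$.*

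When $\bar v=0$, this says that small tilts keep the nearby stationary points on a surface along which $f$ is smooth. With $\mathcal C^2$ in place of $\mathcal C^{1,1}$, it is the notion of an active set that underlies the theory of partial smoothness [6], [7], [8].

The normal space at $x=\bar x+s+\psi(s)$ is $N_{\mathcal M}(x)=\{b-\nabla\psi(s)^*b\mid b\in U^\perp\}$, and we take $N_{\mathcal M}$ to be empty-valued off $\mathcal M$. Taylor's formula for $\psi$ gives a constant $c_0$ with

$$|\langle u,x'-x\rangle|\le c_0|u|\,|x'-x|^2\quad\text{for } x,x'\in\mathcal M\text{ near }\bar x,\ u\in N_{\mathcal M}(x).\tag{1.1}$$

This leads to an elementary necessary condition.

PROPOSITION 1.2. *In the situation of Definition 1.1, every $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$ has $v\in\nabla\varphi(x)+N_{\mathcal M}(x)$. Moreover, there is a constant $L$ such that any two such pairs satisfy*

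$$\langle v'-v,\,x'-x\rangle\le L|x'-x|^2.\tag{1.2}$$

**Proof.** If $v$ is a proximal subgradient at $x$, then for some $r$ the function $\varphi-\langle v,\cdot\rangle+r|\cdot-x|^2$ has a local minimum on $\mathcal M$ at $x$. Hence $v-\nabla\varphi(x)\in N_{\mathcal M}(x)$. This passes to limits, and so to all nearby pairs in the graph. The normals $v-\nabla\varphi(x)$ are bounded and $\nabla\varphi$ is lipschitzian, so (1.1) gives (1.2). □

We work with the class of functions used in [1]. The function $f$ is *subdifferentially continuous* at $\bar x$ for $\bar v$ if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$. Such a function is *prox-regular* there if its epigraph is closed near $(\bar x,f(\bar x))$ and, for some $r_0\ge0$,

$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac{r_0}{2}|x'-x|^2\tag{1.3}$$

for all $x'$ near $\bar x$ and all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$.

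The coderivative of a mapping $T$, and Mordukhovich's generalized Hessian [3], are defined through the limiting normal cone by

$$D^*T(x\,|\,v)(w)=\{z\mid (z,-w)\in N_{\operatorname{gph}T}(x,v)\},\qquad \partial^2f=D^*[\partial f].$$

For a mapping $H:\mathbb R^n\rightrightarrows\mathbb R^n$ and $L\in\mathbb R$, we write

$$H\le L\quad\text{when}\quad\langle z,w\rangle\le L|w|^2\ \text{ for all } w \text{ and all } z\in H(w).$$

We call $H$ *bounded above* if this holds for some $L$. We call it *negative-definite* if $\langle z,w\rangle<0$ whenever $z\in H(w)$ and $w\ne0$.

The following is our main result. Section 2 establishes a version for monotone mappings, from which it is derived in Section 3.

THEOREM 1.3. *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v\in\partial f(\bar x)$. The following are equivalent.*

*(a) There is an identifiable $\mathcal C^{1,1}$ manifold for $f$ at $\bar x$ for $\bar v$.*

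*(b) For some $L$, one has $\partial^2f(x\,|\,v)\le L$ at all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$.*

*(c) For some $L$, inequality (1.2) holds for all pairs in $\operatorname{gph}\partial f$ near $(\bar x,\bar v)$.*

*(d) There are a $\mathcal C^{1,1}$ manifold $\mathcal M$ through $\bar x$ and a $\mathcal C^{1,1}$ function $\varphi$, agreeing with $f$ on $\mathcal M$ near $\bar x$, such that $\partial f$ and $\nabla\varphi+N_{\mathcal M}$ have the same graph near $(\bar x,\bar v)$.*

*The same constants $L\in\mathbb R$ serve in (b) and in (c). The manifold in (a) is locally unique and is the one in (d).*

Sections 4 and 5 concern conditions at a single point. Theorem 4.1 characterizes negative-definiteness of $\partial^2f(\bar x\,|\,0)$. Theorem 5.1 shows that when $f$ is fully amenable, the bound in (b) need only be checked at $(\bar x,\bar v)$.

Earlier second-order work has mostly started from a given manifold. Lewis and Zhang [9] computed $\partial^2f$ under $\mathcal C^2$ partial smoothness and a relative interior condition; see also [10]. Theorem 1.3 provides a converse in the $\mathcal C^{1,1}$ setting.

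Two results that produce a manifold are closest to ours. Lewis, Liang and Tian [11] obtain one when the graph of the mapping is a $\mathcal C^1$ manifold whose projection has constant rank. Eberhard, Luo and Liu [12] obtain a $\mathcal C^1$ manifold at a tilt-stable minimum under further hypotheses, one being that partial minimizers in the nonsmooth directions do not depend on the tilt in those directions. Here the graph need not be smooth, no rank is prescribed, and the independence assumed in [12] is a conclusion. In other directions, existence is known for generic tilts of semialgebraic functions [13], and a sufficient condition for nonexistence of a $\mathcal C^2$ manifold is known for finite-max composites [14].

The passage from (b) to (c) does not follow by applying the coderivative tests for monotonicity in [15], [16] to $LI-\partial f$. Those tests presuppose that the mapping is hypomonotone, which here is (c) itself. Nor can prox-regularity be omitted. The indicator of the union of the coordinate axes in $\mathbb R^2$ satisfies (b) with $L=0$, but it has no identifiable manifold at the origin for $\bar v=0$.

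## 2. Upper Bounds for Monotone Mappings.

Call $(x,v)\in\operatorname{gph}T$ a *smooth point* if the tangent cone to the graph there is an $n$-dimensional subspace, and let $DT(x\,|\,v)$ be the mapping having that subspace as its graph. We prove two theorems, in neither of which $T$ has to be a subgradient mapping.

THEOREM 2.1. *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, let $(\bar x,\bar v)\in\operatorname{gph}T$, and let $L\ge0$. The following are equivalent.*

*(i) $D^*T(x\,|\,v)\le L$ at all $(x,v)\in\operatorname{gph}T$ near $(\bar x,\bar v)$.*

*(ii) $D^*T(\bar x\,|\,\bar v)$ is bounded above, and $DT(x\,|\,v)\le L$ at all smooth points near $(\bar x,\bar v)$.*

*(iii) Inequality (1.2) holds for all pairs in $\operatorname{gph}T$ near $(\bar x,\bar v)$.*

THEOREM 2.2. *For $T$ maximal monotone, these conditions hold for some $L$ if and only if $T$ has the same graph near $(\bar x,\bar v)$ as $\Gamma+N_{\mathcal M}$, where $\mathcal M$ is a $\mathcal C^{1,1}$ manifold through $\bar x$ and $\Gamma:\mathcal M\to\mathbb R^n$ is a continuous mapping whose graph satisfies (1.2) for some constant.*

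*When $(\bar x,\bar v)=(0,0)$, one can take $\mathcal M=\{s+\psi(s)\}$ with $\psi$ nonexpansive, and $\Gamma(s+\psi(s))=\gamma(s)\in U$ with $\gamma(0)=0$.*

We translate so that $(\bar x,\bar v)=(0,0)$, and write $G=\operatorname{gph}T$. As in [1], the basic tools are Minty's parameterization [2, 12.11–12.12] and the formula $D^*S(p)(y)=\partial\langle y,S\rangle(p)$ for lipschitzian $S$ [2, 9.24(b)]. The latter shows that $|u|\le|y|$ for $u\in D^*S(p)(y)$ when $S$ is nonexpansive.

The next lemma is a local form of the fact that a Lipschitz quotient mapping of $\mathbb R^n$ with nearly equal constants is one-to-one; cf. Maleva [17]. We prove it by the familiar argument with Busemann functions.

LEMMA 2.3. *There is an integer $k\ge2$, depending only on $n$, with the following property. Let $S:\mathbb R^n\to\mathbb R^n$ be nonexpansive, let $p_0\neq p_1$, and suppose that*

$$|u|\ge(1-1/k)|y|\quad\text{for all } y \text{ and all } u\in D^*S(p)(y)\tag{2.1}$$

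*whenever $|p-p_0|\le k|p_1-p_0|$. Then $|S(p_1)-S(p_0)|\ge\frac12|p_1-p_0|$.*

**Proof.** Suppose no $k$ works. After translating and rescaling, we have nonexpansive mappings $S_k$ with $S_k(0)=0$ that satisfy (2.1) for $|p|\le k$, and unit vectors $e_k$ with $|S_k(e_k)|<\frac12$. Along a subsequence, $S_k$ converges uniformly on bounded sets to a nonexpansive $S$, and $e_k\to e$. Thus $|S(e)|\le\frac12$.

Fix a unit vector $y$ and $t>0$. For $k>t$ and $0<c<1-1/k$, minimize $\langle y,S_k(p)\rangle+c|p|$ over $|p|\le t$. An interior minimizer would give a subgradient of $\langle y,S_k\rangle$ of norm at most $c$, contrary to (2.1). The minimum is therefore attained on the boundary, at a point where $\langle y,S_k\rangle\le-ct$.

Apply this to both $y$ and $-y$ and pass to the limit. The function $\sigma=\langle y,S\rangle$ takes a value $\ge t$ and a value $\le-t$ in the ball of radius $t$. Since $\sigma$ is nonexpansive, these values occur at antipodal points $ta_t$ and $-ta_t$ with $|a_t|=1$. Hence

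$$t-|p-ta_t|\le\sigma(p)\le|p+ta_t|-t\quad\text{for all }p.$$

Let $t\to\infty$ along a sequence for which $a_t\to a$. Both bounds tend to $\langle a,p\rangle$. Thus, for every unit vector $y$, the function $\langle y,S\rangle$ is linear with norm $1$. It follows that $S$ is an orthogonal transformation, which contradicts $|S(e)|\le\frac12$. □

PROPOSITION 2.4. *Suppose that $D^*T(0\,|\,0)$ is bounded above, or that (iii) holds. For all sufficiently small $\lambda>0$, the mapping $(x,v)\mapsto x-\lambda v$ is a bilipschitzian homeomorphism from a neighborhood of $(0,0)$ in $G$ onto a neighborhood of $0$ in $\mathbb R^n$.*

**Proof.** By Minty's theorem, $p=x+\lambda v$ maps $G$ onto $\mathbb R^n$ in a bilipschitzian way, and $S(p)=x-\lambda v$ is nonexpansive. By invariance of domain, it is enough to show that $|\Delta S|\ge\frac12|\Delta p|$ near $0$, where $\Delta$ denotes the difference between two points.

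Under (iii) this follows for small $\lambda$ from $|\Delta x|\le|\Delta p|$ and

$$|\Delta S|^2=|\Delta p|^2-4\lambda\langle\Delta v,\Delta x\rangle\ge(1-4\lambda L)|\Delta p|^2.$$

Suppose instead that $D^*T(0\,|\,0)\le L_0$, where $L_0\ge0$. The linear change of variables between the two graphs gives

$$u\in D^*S(0)(y)\iff u-y\in D^*T(0\,|\,0)\big(-\lambda(u+y)\big).$$

For such $u$ and $y$ we obtain $|y|^2-|u|^2\le\lambda L_0|u+y|^2\le4\lambda L_0|y|^2$. Take $\lambda$ so small that $1-4\lambda L_0>(1-1/k)^2$. The relation $u\in D^*S(p)(y)$ is closed in $(p,y,u)$ and entails $|u|\le|y|$. By compactness, (2.1) then holds for all $p$ in some ball around $0$. Lemma 2.3 gives the desired inequality on a smaller ball. □

**Proof of Theorem 2.1.** Each of the three conditions makes Proposition 2.4 applicable. Fix $\lambda$ as there, with $\lambda L<1$. Near $(0,0)$, an invertible linear transformation carries $G$ onto the graph of the lipschitzian mapping

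$$P:\ x-\lambda v\ \mapsto\ (1-2\lambda L)x+\lambda v,$$

which is defined on a neighborhood of $0$. For any vectors $\xi,\eta$,

$$|\xi-\lambda\eta|^2-|(1-2\lambda L)\xi+\lambda\eta|^2=4\lambda(1-\lambda L)\big[L|\xi|^2-\langle\eta,\xi\rangle\big].\tag{2.2}$$

So (iii) says that $P$ is nonexpansive near $0$.

At $q=x-\lambda v$, we have $u\in D^*P(q)(y)$ exactly when $z\in D^*T(x\,|\,v)(w)$ for $z=u-(1-2\lambda L)y$ and $w=\lambda(u+y)$. In that case

$$L|w|^2-\langle z,w\rangle=\lambda(1-\lambda L)\big(|y|^2-|u|^2\big).$$

So (i) says that $|u|\le|y|$ for $u\in D^*P(q)(y)$ and $q$ near $0$. In particular, (iii) implies (i). It then implies (ii) as well, by taking limits of difference quotients.

Conversely, let $P$ be differentiable at a point $q$ near $0$. Under (i) we have $\|\nabla P(q)\|\le1$, because $\nabla P(q)^*y\in D^*P(q)(y)$. Under (ii) the same bound follows from (2.2), because $q$ corresponds to a smooth point of $G$. A lipschitzian mapping whose derivative has norm at most $1$ almost everywhere on a ball is nonexpansive there. Thus either condition implies (iii). □

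In the next proof we use the $\mathcal{VU}$-decomposition of [18] and Spingarn's partial inverse [19], along with two standard facts.

First, if a maximal monotone mapping has a nonempty bounded value at a point, then it is nonempty-valued and uniformly bounded near that point [2, 12.37–12.41].

Second, suppose a function $\theta$ on an open ball satisfies

$$|\theta(s')-\theta(s)-\langle\zeta(s),s'-s\rangle|\le C|s'-s|^2\quad\text{for all } s,s'.\tag{2.3}$$

Then $\theta$ is $\mathcal C^{1,1}$ with gradient $\zeta$, since both of the functions $C|\cdot|^2\pm\theta$ are convex [20, Corollary 3.3.8].

**Proof of Theorem 2.2.** The representation implies (iii) by (1.1), since the normals $v-\Gamma(x)$ are locally bounded. For the converse, choose $L>0$ and $\epsilon>0$ such that

$$0\le\langle v'-v,x'-x\rangle\le L|x'-x|^2\tag{2.4}$$

on $G_0=\{(x,v)\in G\mid |x|\le\epsilon,\ |v|\le\epsilon\}$.

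*Step 1: the origin is relatively interior to $T(0)$.* Let $u\in T(0)$ with $|u|\le\epsilon$, and fix $\lambda\in(0,1)$ with $\lambda L<1$. Minty's theorem provides $(x,v)\in G$ with $x+\lambda v=-\lambda u$. Monotonicity gives $|x|^2+\lambda^2|v|^2\le\lambda^2|u|^2$, so $(x,v)\in G_0$. Then

$$-\lambda^{-1}|x|^2=\langle v+u,x\rangle=2\langle v,x\rangle-\langle v-u,x\rangle\ge-L|x|^2.$$

Hence $x=0$ and $-u\in T(0)$.

Put $V=\operatorname{span}T(0)$ and $U=V^\perp$. Being convex and locally symmetric, $T(0)$ includes a ball $B=\{b\in V\mid|b|\le\rho\}$ with $0<\rho\le\epsilon/2$. From now on write

$$x=s+a,\quad v=t+b,\qquad s,t\in U,\quad a,b\in V.$$

Comparing $(x,v)\in G_0$ in (2.4) with $(0,0)$ and with the pairs $(0,b')$, $b'\in B$, we find that $|\langle b',x\rangle|\le L|x|^2$. Therefore

$$\rho|a|\le L|x|^2.\tag{2.5}$$

*Step 2: $s$ and $b$ can be prescribed.* Define $\Theta(s+b)=\{t+a\mid t+b\in T(s+a)\}$. This mapping is maximal monotone, because exchanging $a$ and $b$ preserves the inner product $\langle v,x\rangle$.

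For $b\in B$ we have $0\in\Theta(b)$. If $t+a\in\Theta(b)$ is small enough, (2.5) reads $\rho|a|\le L|a|^2$ and forces $a=0$. Then $t+b\in T(0)\subset V$, so $t=0$. Since $\Theta(b)$ is convex, it equals $\{0\}$.

Set $c=4L/\rho$ and choose $\omega>0$ with $2\omega\le\min\{\rho,1/(2c)\}$. By the first fact above, the closedness of $\operatorname{gph}\Theta$ and the compactness of $B$, there is a positive $\delta\le\min\{\epsilon/2,1/(18c)\}$ such that $\Theta(s+b)$ is nonempty and lies in the ball of radius $\omega$ whenever $|s|\le\delta$ and $b\in B$.

For $|s|\le\delta$, say that a pair $(s+a,t+b)\in G$ *lies over* $s$ if $b\in B$. All such pairs belong to $G_0$, and every $b\in B$ occurs. Let $A(s)$ be the set of their components $a$, and let $\tau(s)=\operatorname{diam}A(s)$. Then $\tau(0)=0$ and $c\tau(s)\le\frac12$.

*Step 3: $\tau$ vanishes identically.* Consider $s,s'$ of norm at most $\delta$, and abbreviate $d=|s-s'|$, $\tau=\tau(s)$, $\tau'=\tau(s')$. We first verify that

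$$|a-a'|\le d+\tau+\tau'\quad\text{for } a\in A(s),\ a'\in A(s').\tag{2.6}$$

Take a pair $(s+a_0,t_0)$ over $s$ with $b=0$. If $a'\ne a_0$, let $e$ be the unit vector in the direction of $a_0-a'$, and take a pair $(s'+a'',t''+\rho e)$ over $s'$. By monotonicity,

$$\rho\langle e,a_0-a''\rangle\le\langle t_0-t'',s-s'\rangle\le2\omega d\le\rho d.$$

Thus $|a_0-a'|\le d+\tau'$, and (2.6) follows.

Now take any two pairs $(x_i,v_i)$, $i=1,2$, over $s$ with $a_1\ne a_2$, and let $e$ be the unit vector in the direction of $a_1-a_2$. Choose pairs $(x_j',v_j')$ over $s'$ with $b_1'=\rho e$ and $b_2'=-\rho e$. By (2.4) and (2.6), the four numbers $Q_{ij}=\langle v_i-v_j',x_i-x_j'\rangle$ lie between $0$ and $4L(d^2+\tau^2+\tau'^2)$. The $U$-components cancel in their mixed difference:

$$\begin{aligned}Q_{12}+Q_{21}-Q_{11}-Q_{22}&=\langle b_1'-b_2',a_1-a_2\rangle+\langle b_1-b_2,a_1'-a_2'\rangle\\&\ge2\rho|a_1-a_2|-2\rho\tau'.\end{aligned}$$

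Taking the supremum over $a_1,a_2$ yields

$$\tau\le\tau'+c\,(d^2+\tau^2+\tau'^2),\tag{2.7}$$

an inequality that is trivial when $\tau=0$.

Suppose $\tau'\le d\le\delta$. Since $c\tau\le\frac12$, (2.7) gives $\tau/2\le d+2cd^2$, so $\tau\le4d$. Substituting back into (2.7), we conclude that

$$\tau'\le d\le\delta\quad\Longrightarrow\quad\tau\le\tau'+18cd^2.$$

Apply this successively to the points $s_j=(j/m)s$, $j=0,\dots,m$, with $d=|s|/m$. By induction from $\tau(0)=0$,

$$\tau(s_j)\le18cjd^2\le18c|s|d\le d.$$

Hence $\tau(s)\le|s|/m$ for every $m$, and $\tau(s)=0$.

*Step 4: smoothness.* We now have $A(s)=\{\psi(s)\}$, where $\psi(0)=0$ and $\psi$ is nonexpansive by (2.6). Let $|s|<\delta$, and take pairs over $s$ with second components $t+b$ and $t_0+0$. Compare each of them in (2.4) with a single pair over $s'$, and subtract. This gives

$$\big|\langle b,\psi(s')-\psi(s)\rangle+\langle t-t_0,s'-s\rangle\big|\le2L|s'-s|^2.$$

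The case $b=0$ shows that $t_0$ is uniquely determined by $s$. Call it $\gamma(s)$. The mapping $\gamma$ is bounded and has closed graph, so it is continuous, and $\gamma(0)=0$.

For general $b\in B$, (2.3) shows that $\langle b,\psi\rangle$ is $\mathcal C^{1,1}$, with gradient $\gamma(s)-t$ at $s$. Thus $\psi$ is $\mathcal C^{1,1}$, and for $|s|<\delta$ and $|b|<\rho$,

$$t+b\in T(s+a)\iff a=\psi(s),\quad t=\gamma(s)-\nabla\psi(s)^*b.$$

This is the asserted representation. The graph of $\Gamma$ lies in $G_0$, so it satisfies (1.2). □

*Remark 2.5.* The field $\Gamma$ cannot always be taken lipschitzian. With $J$ the rotation of $\mathbb R^2$ through a right angle, let $T(x)=\frac12x+\log(1/|x|)Jx$ and $T(0)=0$. Away from the origin, the symmetric part of $\nabla T$ has eigenvalues $0$ and $1$. So $T$ is continuous and monotone, and it satisfies (iii) with $L=1$, but it is not lipschitzian near $0$.

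## 3. Proof of the Main Result.

By translating and subtracting an affine function, we arrange that $\bar x=\bar v=0$ and $f(0)=0$. The link with Section 2 is the following reduction to convexity. It is essentially contained in [1, Theorem 1.3], but we include a proof because we need the function values.

LEMMA 3.1. *For every sufficiently large $r$ there is a proper, lsc, convex function $h$ such that $\partial h$ and $\partial f+rI$ have the same graph near $(0,0)$, and $h(x)=f(x)+\frac r2|x|^2$ for all $(x,v)$ in that graph near $(0,0)$.*

**Proof.** Take $r\ge r_0+1$. Let $g$ equal $f+\frac r2|\cdot|^2$ on a small closed ball around $0$, and $\infty$ elsewhere. By (1.3), each $(x,v)\in\operatorname{gph}\partial g$ near $(0,0)$ satisfies

$$g(x')\ge g(x)+\langle v,x'-x\rangle+\tfrac12|x'-x|^2\quad\text{for all }x'.$$

The right side is convex in $x'$, so it also minorizes $h=g^{**}$. Hence $h(x)=g(x)$, and $x$ is the unique minimizer of $h-\langle v,\cdot\rangle$. In particular $v\in\partial h(x)$.

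Conversely, let $v\in\partial h(x)$ with $v$ small. Since $g\ge\frac12|\cdot|^2$, any point $x'$ where $g(x')\le\langle v,x'\rangle$ has $|x'|\le2|v|$ and $0\le g(x')\le2|v|^2$. The epigraph of $g$ is closed near $(0,0)$, so $g-\langle v,\cdot\rangle$ has a minimizer $\tilde x$ with $|\tilde x|\le2|v|$. Then $v\in\partial g(\tilde x)$, and the uniqueness just established gives $x=\tilde x$. □

For $T=\partial h$ and $(x,v)\in\operatorname{gph}\partial f$ near $(0,0)$, a linear change of variables gives

$$D^*T(x\,|\,v+rx)=\partial^2f(x\,|\,v)+rI.\tag{3.1}$$

**Proof that (b) and (c) are equivalent.** Given $L$, take $r$ in Lemma 3.1 with $L+r\ge0$. By (3.1), conditions (b) and (c) with constant $L$ become conditions (i) and (iii) of Theorem 2.1 for $T$ with constant $L+r$.

**Proof that (c) implies (d).** Apply Theorem 2.2 to $T$ and put $\theta(s)=h(s+\psi(s))$. The vector $\gamma(s)\in U$ is a subgradient of $h$ at $s+\psi(s)$. Using the subgradient inequality at both ends, we get for small $s,s'$ that

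$$0\le\theta(s')-\theta(s)-\langle\gamma(s),s'-s\rangle\le\langle\gamma(s')-\gamma(s),s'-s\rangle\le2(L+r)|s'-s|^2.$$

By (2.3), $\theta$ is $\mathcal C^{1,1}$ with gradient $\gamma$. Define $\varphi(s+a)=\theta(s)-\frac r2|s+a|^2$. Lemma 3.1 shows that $f=\varphi$ on $\mathcal M$ near $0$. It also shows that the graph of $\partial f$ agrees near $(0,0)$ with that of $\Gamma-rI+N_{\mathcal M}=\nabla\varphi+N_{\mathcal M}$.

**Proof of the remaining assertions.** Clearly (d) implies (a), and (a) implies (c) by Proposition 1.2.

For uniqueness, let $\mathcal M$ be as in (d) and let $\mathcal M'$ be any identifiable $\mathcal C^{1,1}$ manifold. Since normal spaces vary continuously, (d) provides subgradients tending to $0$ at points of $\mathcal M$ tending to $0$. Hence $\mathcal M\subset\mathcal M'$ near $0$. On the other hand, $\partial f(0)$ includes a neighborhood of $0$ in $N_{\mathcal M}(0)$, and by Proposition 1.2 it lies locally in $N_{\mathcal M'}(0)$. Thus $\dim\mathcal M\ge\dim\mathcal M'$, and the two manifolds coincide near $0$. □

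*Remark 3.2.* The sufficiency proof in [1] uses the generalized Hessian only through limits of tangent subspaces at smooth points. For upper bounds those subspaces are not enough. For $f(x)=\max\{x,0\}$ they satisfy the bound with $L=0$, yet (1.2) fails near $(0,0)$ for every $L$, as the pairs $(-\epsilon^2,0)$ and $(0,\epsilon)$ show. The first half of Theorem 2.1(ii) is therefore indispensable.

## 4. Negative-Definiteness.

Say that $\bar x$ is a *tilt-stable stationary point* of $f$ if the graph of $(\partial f)^{-1}$ agrees near $(0,\bar x)$ with the graph of a lipschitzian function that is defined around $0$ and has value $\bar x$ there.

THEOREM 4.1. *Let $f$ be prox-regular and subdifferentially continuous at $\bar x$ for $0\in\partial f(\bar x)$. Then $\partial^2f(\bar x\,|\,0)$ is negative-definite if and only if $\bar x$ is a tilt-stable stationary point of $f-\frac\mu2|\cdot-\bar x|^2$ for every $\mu\ge0$.*

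**Proof.** Let $\bar x=0$ and $H=\partial^2f(0\,|\,0)$. Stability for a given $\mu$ means that $\operatorname{gph}\partial f$ is described near $(0,0)$ by $x=X_\mu(q)$, where $q=\mu x-v$ and $X_\mu$ is lipschitzian around $0$.

When this holds, $X_\mu$ is a gradient mapping. Indeed, $x$ and $v$ are both lipschitzian in $q$, so (1.3), used in both directions, gives $\Delta f=\langle v,\Delta x\rangle+O(|\Delta q|^2)$. The function $q\mapsto\langle q,x\rangle+f(x)-\frac\mu2|x|^2$ therefore has gradient $X_\mu(q)$. Consequently the compact set $\mathcal A_\mu$ of limits at $0$ of Jacobians of $X_\mu$ consists of symmetric matrices.

We have $w\in D^*X_\mu(0)(y)$ if and only if $\mu w-y\in H(w)$. Moreover, $D^*X_\mu(0)(y)$ lies between $\mathcal A_\mu y$ and its convex hull [2, 9.62]. Hence

$$\mu Ay-y\in H(Ay)\quad\text{for all }A\in\mathcal A_\mu,\ y\in\mathbb R^n,\tag{4.1}$$

$$z\in H(w)\ \Longrightarrow\ w=A(\mu w-z)\ \text{ for some }A\in\operatorname{conv}\mathcal A_\mu.\tag{4.2}$$

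Suppose $H$ is negative-definite, and fix $\mu\ge0$. By Lemma 3.1, (3.1) and Proposition 2.4, the mapping $X_{\bar\mu}$ exists for $\bar\mu=\lambda^{-1}-r$ whenever $\lambda$ is small enough. Choose $\bar\mu>\mu$. By (4.1), a nonzero eigenvalue $\alpha$ of any $A\in\mathcal A_{\bar\mu}$ satisfies $\alpha(\bar\mu\alpha-1)<0$, so $\|A\|<1/\bar\mu$. By compactness, $X_{\bar\mu}$ has a Lipschitz constant less than $1/\bar\mu$ near $0$. In terms of $q=\bar\mu x-v$,

$$\mu x-v=q-(\bar\mu-\mu)X_{\bar\mu}(q).$$

The right side differs from the identity by a contraction, so it has a lipschitzian local inverse. Thus $X_\mu$ exists.

Conversely, suppose $X_\mu$ exists for all $\mu\ge0$. By (4.2), the relation $\mu w\in H(w)$ with $\mu\ge0$ forces $w=0$. A negative eigenvalue $\alpha$ of some $A\in\mathcal A_0$ would violate this with $\mu=-1/\alpha$, by (4.1). All matrices in $\operatorname{conv}\mathcal A_0$ are therefore symmetric and positive-semidefinite. If $z\in H(w)$ with $w\ne0$, then $w=-Az$ for such a matrix, and $\langle z,w\rangle=-\langle z,Az\rangle<0$. □

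To recover the classical connection with maxima, one must restrict to the manifold. Say that $\bar x$ gives a *tilt-stable local maximum of $f$ along $\mathcal M$* if it gives a tilt-stable local minimum of the function $\tilde f$ that equals $-f$ on $\mathcal M$ and $\infty$ elsewhere.

COROLLARY 4.2. *For $f$ as in Theorem 4.1, the following are equivalent.*

*(a) Condition (b) of Theorem 1.3 holds at $(\bar x,0)$ with some $L<0$.*

*(b) There is an identifiable $\mathcal C^{1,1}$ manifold at $\bar x$ for $0$, and $\partial^2f(\bar x\,|\,0)$ is negative-definite.*

*(c) There is such a manifold, and $\bar x$ gives a tilt-stable local maximum of $f$ along it.*

**Proof.** Under each condition we have the representation in Theorem 1.3(d). Near $\bar x$, then, $\tilde f=-\varphi+\delta_{\mathcal M}$, where $\delta_{\mathcal M}$ is the indicator of $\mathcal M$. This function is subdifferentially continuous, and it is prox-regular by (1.1). The mappings $\partial\tilde f$ and $-\partial f$ have the same graph near $(\bar x,0)$, so

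$$z\in\partial^2\tilde f(\bar x\,|\,0)(w)\iff z\in\partial^2f(\bar x\,|\,0)(-w).$$

Clearly (a) implies (b), and (b) implies (c) by [1, Theorem 1.3]. Under (c), the same theorem makes $\partial\tilde f$ strongly monotone near $(\bar x,0)$. This is (1.2) for $\partial f$ with some $L<0$, and (a) follows from Theorem 1.3. □

No condition on $\partial^2f(\bar x\,|\,\bar v)$ alone can characterize the existence of the manifold for all the functions considered so far.

*Example 4.3.* Let $f_1(x)=x_1^2+|x_2|$ and $f_2(x)=\sqrt{x_1^4+x_2^2}$. Both are convex and strongly amenable, and $f_2$ is a standard counterexample in the theory of identifiability; cf. [8]. Where $|v_2|<1$, the graph of $\partial f_2$ is the smooth surface

$$v_1=2x_1\sqrt{1-v_2^2},\qquad x_2=x_1^2v_2\big/\sqrt{1-v_2^2}.$$

Its tangent plane at the origin is $\{v_1=2x_1,\ x_2=0\}$, which locally is the graph of $\partial f_1$. Hence $\partial^2f_1(0\,|\,0)=\partial^2f_2(0\,|\,0)\le2$.

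The $x_1$-axis is identifiable for $f_1$. For $f_2$, the two pairs with the same $x_1\neq0$ and with $v_2=\pm\beta$ require $L\ge\sqrt{1-\beta^2}/x_1^2$ in (1.2), so no identifiable $\mathcal C^{1,1}$ manifold exists. Subtracting $2x_1^2$ from both functions gives the same phenomenon with a negative-definite generalized Hessian.

## 5. Application to Composite and Constrained Optimization.

The behavior in Example 4.3 cannot occur for fully amenable functions. Recall that $f$ is *fully amenable* at $\bar x$ if $f(\bar x)$ is finite and locally $f=g\circ F$, where $F$ is $\mathcal C^2$, $g$ is proper, convex and piecewise linear-quadratic, and

$$y\in N_{\operatorname{dom}g}(F(\bar x)),\quad\nabla F(\bar x)^*y=0\quad\Longrightarrow\quad y=0.\tag{5.1}$$

This covers the minimization of a finite maximum of $\mathcal C^2$ functions subject to $\mathcal C^2$ constraints satisfying the Mangasarian–Fromovitz condition. Multipliers need not be unique. Such an $f$ is prox-regular and subdifferentially continuous, and $\partial f(x)=\nabla F(x)^*\partial g(F(x))$ near $\bar x$ [2, 10.6, 10.25, 13.32].

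THEOREM 5.1. *Let $f$ be fully amenable at $\bar x$, and let $\bar v\in\partial f(\bar x)$. There is an identifiable $\mathcal C^{1,1}$ manifold at $\bar x$ for $\bar v$ if and only if the single mapping $\partial^2f(\bar x\,|\,\bar v)$ is bounded above. When $\bar v=0$, this mapping is negative-definite if and only if such a manifold exists and $\bar x$ gives a tilt-stable local maximum of $f$ along it.*

**Proof.** The bound is necessary by Theorem 1.3, and the second assertion follows from the first by Corollary 4.2. For sufficiency, we will find $L$ such that

$$\langle\eta,\xi\rangle\le L|\xi|^2\tag{5.2}$$

for every vector $(\xi,\eta)$ tangent to $\operatorname{gph}\partial f$ at a point near $(\bar x,\bar v)$. The mapping $T$ of Section 3 then satisfies Theorem 2.1(ii), so $f$ satisfies Theorem 1.3(c).

The multipliers $y\in\partial g(F(x))$ with $\nabla F(x)^*y=v$ are bounded by some $\beta$ for $(x,v)$ near $(\bar x,\bar v)$. Otherwise a limit of normalized multipliers would violate (5.1). Let $\kappa$ be a local Lipschitz constant for both $F$ and $\nabla F$, and let $\alpha$ bound the norms of the Hessians of the finitely many quadratic pieces of $g$.

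Let $(\xi,\eta)=\lim\,(x^\nu-x,\,v^\nu-v)/t^\nu$, with all pairs in the graph and $t^\nu\downarrow0$. Choose multipliers $y^\nu$ for $(x^\nu,v^\nu)$. Along a subsequence they converge to a multiplier $y$ for $(x,v)$. Put $\Delta F=F(x^\nu)-F(x)$ and $\Delta y=y^\nu-y$.

The graph of $\partial g$ is a finite union of polyhedral convex sets [2, 12.30]. For large $\nu$ it therefore contains the segment from $(F(x),y)$ to $(F(x^\nu),y^\nu)$. Thus the function $\sigma\mapsto g(F(x)+\sigma\Delta F)$ has the subgradient $\langle y+\sigma\Delta y,\Delta F\rangle$ at each $\sigma\in[0,1]$. On a subinterval where it is given by one quadratic piece, its second derivative is $\langle\Delta y,\Delta F\rangle$. Hence $\langle\Delta y,\Delta F\rangle\le\alpha|\Delta F|^2$.

Expanding $F$ at $x$ and at $x^\nu$, we obtain

$$\langle v^\nu-v,x^\nu-x\rangle\le\langle\Delta y,\Delta F\rangle+\beta\kappa|x^\nu-x|^2\le(\alpha\kappa^2+\beta\kappa)|x^\nu-x|^2.$$

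Division by $(t^\nu)^2$ gives (5.2) in the limit. □

For $f=f_0+\delta_C$ with $f_0$ of class $\mathcal C^2$, the generalized Hessians of $f$ and $\delta_C$ at corresponding points differ by $\nabla^2f_0$ [1, Proposition 4.1]. Boundedness above is therefore a property of the set $C$ and the normal vector in question.

COROLLARY 5.2. *Let $C$ be closed and prox-regular at $\bar x$ for $\bar v\in N_C(\bar x)$. The mappings $\partial^2\delta_C(x\,|\,v)$ have a common upper bound near $(\bar x,\bar v)$ if and only if $N_C$ and $N_{\mathcal M}$ have the same graph near $(\bar x,\bar v)$ for some $\mathcal C^{1,1}$ manifold $\mathcal M\subset C$ through $\bar x$. For $\bar v=0$, this means that $C$ is itself a $\mathcal C^{1,1}$ manifold near $\bar x$. If $\delta_C$ is fully amenable at $\bar x$, the bound is needed only at $(\bar x,\bar v)$.*

**Proof.** Apply Theorems 1.3 and 5.1 to $\delta_C$. The function $\varphi$ vanishes on $\mathcal M$, so its gradient is normal to $\mathcal M$ and can be dropped. For the case $\bar v=0$, note that $0\in N_C(x)$ at every $x\in C$. □

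For a polyhedral convex set $C$ the criterion can be evaluated explicitly. Let $K=T_C(\bar x)\cap\bar v^\perp$ be the critical cone. By [21], as stated in [1, Proposition 4.4], one has $z\in\partial^2\delta_C(\bar x\,|\,\bar v)(w)$ exactly when $w\in F_2-F_1$ and $z$ is polar to $F_1-F_2$ for some closed faces $F_2\subset F_1$ of $K$. If $K$ is a subspace, then $\langle z,w\rangle$ is always $0$. If not, the choice $F_1=K$, $F_2=K\cap(-K)$ provides a pair with $\langle z,w\rangle>0$ in which $z$ can be scaled independently of $w$. Boundedness above thus holds exactly when $K$ is a subspace, that is, when $\bar v\in\operatorname{ri}N_C(\bar x)$.

This is the strict complementarity condition of Burke and Moré [22] for identifying the active face. Theorems 1.3 and 5.1 give its counterpart in settings where no list of candidate faces is available beforehand.

## REFERENCES

[1] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

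[2] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[3] B. S. Mordukhovich, *Sensitivity analysis in nonsmooth optimization*, in Theoretical Aspects of Industrial Design, D. A. Field and V. Komkov, eds., SIAM, Philadelphia, 1992, pp. 32–46.

[4] P. D. Khanh, B. S. Mordukhovich and V. T. Phat, *Variational convexity of functions and variational sufficiency in optimization*, SIAM J. Optim., 33 (2023), pp. 1121–1158.

[5] H. Gfrerer, *On second-order variational analysis of variational convexity of prox-regular functions*, arXiv:2408.13795, 2024.

[6] S. J. Wright, *Identifiable surfaces in constrained optimization*, SIAM J. Control Optim., 31 (1993), pp. 1063–1079.

[7] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[8] D. Drusvyatskiy and A. S. Lewis, *Optimality, identifiability, and sensitivity*, Math. Program., 147 (2014), pp. 467–498.

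[9] A. S. Lewis and S. Zhang, *Partial smoothness, tilt stability, and generalized Hessians*, SIAM J. Optim., 23 (2013), pp. 74–94.

[10] N. T. V. Hang and E. Sarabi, *A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions*, arXiv:2411.00655, 2024.

[11] A. S. Lewis, J. Liang and T. Tian, *Partial smoothness and constant rank*, SIAM J. Optim., 32 (2022), pp. 276–291.

[12] A. C. Eberhard, Y. Luo and S. Liu, *On partial smoothness, tilt stability and the $\mathcal{VU}$-decomposition*, Math. Program., 175 (2019), pp. 155–196.

[13] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[14] Y. Wang, J. Ma and S. Fattahi, *On the absence of identifiable manifolds in finite-max composite optimization*, arXiv:2608.16684, 2026.

[15] N. H. Chieu, G. M. Lee, B. S. Mordukhovich and T. T. A. Nghia, *Coderivative characterizations of maximal monotonicity for set-valued mappings*, J. Convex Anal., 23 (2016), pp. 461–480.

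[16] B. S. Mordukhovich and T. T. A. Nghia, *Local monotonicity and full stability for parametric variational systems*, SIAM J. Optim., 26 (2016), pp. 1032–1059.

[17] O. Maleva, *Lipschitz quotient mappings with good ratio of constants*, Mathematika, 49 (2002), pp. 159–165.

[18] C. Lemaréchal, F. Oustry and C. Sagastizábal, *The $\mathcal U$-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000), pp. 711–729.

[19] J. E. Spingarn, *Partial inverse of a monotone operator*, Appl. Math. Optim., 10 (1983), pp. 247–265.

[20] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[21] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087–1105.

[22] J. V. Burke and J. J. Moré, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988), pp. 1197–1211.
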